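\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scenario}{Scenario}

\newcommand{\Ob}{\mathit{Ob}}
\newcommand{\Sign}{\mathit{Sign}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\F}{\mathbb{F}}

\title{Simple Proofs of Spoofing Generalization:\\ How Much Does a Model Need to Hide?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A learner spoofs a function if its model fits the training data, is either accurate or no better than guessing on new data, and leaves an observer unable to tell which. Moitra, Mossel and Sandon proved that spoofing is possible against all efficient observers under cryptographic assumptions, and against observers with a fixed polynomial running time unconditionally. We give short, self-contained proofs of both theorems. We show that
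\begin{enumerate}
\item[(1)] strong spoofing follows from signing the prefixes of a random string, and
\item[(2)] weak spoofing follows from polynomial interpolation, with no use of the permanent or of hardness amplification.
\end{enumerate}
In both proofs the model hides a single bit, which a fresh sample reveals and the training set does not. A variant of the first proof needs only public-key encryption.
\end{abstract}

\section{Introduction}

Most people who use a large model did not train it. At best they receive its code and its training data, and from these they must judge how it will do on inputs that nobody has seen yet. A few fresh samples would settle the matter, but fresh samples can be expensive. Consider the following situation.

\begin{scenario}
A vendor submits a classifier for a rare disease to a regulator, together with every known patient record. The classifier is right on all of them. The regulator may study the code at length, but must decide before the next patient appears.
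\end{scenario}

Moitra, Mossel and Sandon~\cite{MMS21} formalized the regulator's difficulty as {\em spoofing}, and proved two theorems about it. The first assumes indistinguishability obfuscation and unique signatures. Its proof signs many universal hashes of each input, and shrinks the domain of an obfuscated model until only the training set is left. The second is unconditional, and its proof splits according to whether the permanent is in $\mathbf{BPP}$. One case diagonalizes using exact counting. The other tests, learns and self-corrects algorithms for the permanent, and then applies a uniform XOR lemma. We know of no other proofs of these theorems.

Both arguments conceal the behavior of an entire function away from the training set. Yet the observer is only asked for one bit. This suggests a question: {\em What if we hide that bit and nothing else?} Our models openly give the right answer on one half of the inputs, which contains the training set. On the other half they output a hidden bit. We hide it in two ways.

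\begin{enumerate}
\item[(1)] Each input carries signatures on the prefixes of a random string. The bit is locked under the signatures of prefixes that are missing from the training set.

\item[(2)] Each input is a point on the graph of a random polynomial. The bit belongs to the top coefficient, and the training set is one point short of determining it.
\end{enumerate}

Related ideas appear in several places. Hardt and Ullman~\cite{HU14} and Steinke and Ullman~\cite{SU15} put decryption keys in the samples and ciphertexts in a query, to prove lower bounds for adaptive data analysis. Nissim, Stemmer and Tsfadia~\cite{NST23} use identity-based encryption so that the author of the query needs no secret. Apart from~\cite{MMS21}, theirs is the closest construction to (1). Construction (2) is Shamir's secret sharing~\cite{Sha79}, with samples as shares. It is close in spirit to the work of Gastpar, Nachum, Shafer and Weinberger~\cite{GNSW23}, who prove information-theoretic limits on estimating population loss, in particular for linear functions over finite fields.

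\subsection{Definitions and Main Results}

We use the setting of~\cite{MMS21}. Efficient means randomized polynomial time. A generator $D(1^n)$ outputs a set $S\subseteq\{0,1\}^n$, in the form of an efficient uniform sampler, and an efficiently computable $f:S\to\{0,1\}$. A learner $L$ receives $(X_t,f(X_t))$ for independent uniform $X_1,\dots,X_m\in S$, and outputs the code of an efficient program $\widehat f$ with values in $\{0,1\}$. The {\em accuracy} of $\widehat f$ is the fraction of $S$ on which it equals $f$. A {\em tester} receives the labeled samples and the code of $\widehat f$. Probabilities are over the whole experiment, including the choice of $(S,f)$.

\begin{definition}\label{def:strong}
$L$ {\em strongly spoofs} $f$ if the following hold.
\begin{enumerate}
\item $\widehat f$ agrees with $f$ on $X_1,\dots,X_m$.
\item With probability $1/2$, the accuracy is $1$.
\item With probability $1/2$, the accuracy is $1/2$.
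\item No efficient tester decides between these two cases with success probability above $2/3$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:weak}
$L$ {\em $c$-weakly spoofs} $f$ if the following hold.
\begin{enumerate}
\item $\widehat f$ agrees with $f$ on $X_1,\dots,X_m$.
\item With probability $1/2\pm o(1)$, the accuracy is $1-o(1)$.
\item With probability $1/2\pm o(1)$, the accuracy is $1/2\pm o(1)$.
\item Every randomized $O(n^c)$-time tester decides between these two cases with success probability at most $2/3$ for infinitely many $n$.
\end{enumerate}
\end{definition}

As in~\cite{MMS21}, these conditions concern large $n$. When $n$ is too small for the parameters of one of our algorithms, $D$ outputs $S=\{0,1\}^n$ and $f\equiv1$, and $L$ outputs the constant $1$. We prove the two main theorems of~\cite{MMS21}.

\begin{theorem}\label{thm:strong}
Assume that efficient indistinguishability obfuscation and a unique signature scheme exist. Then there are efficient $D$ and $L$ such that, for every polynomially bounded $m=m(n)\geq1$, $L$ strongly spoofs $f$ under the uniform distribution on $S$ with $m$ samples.
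\end{theorem}

\begin{theorem}\label{thm:weak}
For all constants $c,c'>0$ there are efficient $D$ and $L$ such that $L$ $c'$-weakly spoofs $f$ under the uniform distribution on $S$ with $n^c$ samples.
\end{theorem}

In Theorem~\ref{thm:weak} the constant $c$ is given to the algorithms, as it is in~\cite{MMS21}, so they can compute the sample size $m=\lceil n^c\rceil$.

Our proofs give somewhat more than is stated. In both theorems the tester's advantage over guessing is {\em negligible}, meaning $n^{-\omega(1)}$. In Theorem~\ref{thm:weak} this holds for all large $n$ and with no limit on the tester's time. We also prove two complements, neither of which is needed for the theorems. Proposition~\ref{prop:pke} obtains strong spoofing from public-key encryption alone. Proposition~\ref{prop:steer} lets the weak spoofer {\em choose} which case occurs, as the learner of~\cite{MMS21} can.

\subsection{Proof Ideas}

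The target is always $f\equiv1$. A model that outputs $1$ on half of $S$ and a fixed bit on the other half has accuracy $1$ or $1/2$, according to that bit. So conditions 1--3 will hold by inspection.

For Theorem~\ref{thm:strong}, the difficulty is that $D$ does not know $m$. We let each input contain a signature on every prefix of a random string. This is the key assignment of the complete subtree method of Naor, Naor and Lotspiech~\cite{NNL01}; see~\cite{DF02} for its public-key form. The learner picks a length at which there are between $2m$ and $4m$ prefixes. At least half of them are absent from the samples, and it locks its bit under exactly half. This count replaces the hash functions, the collision estimate and the censored function obfuscator of~\cite{MMS21}. Our lock is the usual construction of witness encryption~\cite{GGSW13} from obfuscation~\cite{GGH13}. From~\cite{MMS21} we keep the constant target, the signatures inside the inputs, and the bit-by-bit recovery of a signature from a successful tester. That recovery is a form of the extraction argument of Boyle, Chung and Pass~\cite{BCP14}.

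For Theorem~\ref{thm:weak}, we use the fact that the model sees more data than the tester. The tester has $m$ samples. A model that stores them has $m+1$ when it is run on a new input. Here $D$ does know $m$, so it can share a bit with threshold exactly $m+1$. This is the whole proof. To choose the outcome, the learner must in addition know the shared bit, and a short delayed diagonalization supplies a bit that it can compute but a faster tester cannot.

\section{Proof of Strong Spoofing}

\subsection{Preliminaries}

For a string $x$, let $x_j$ be its $j$th bit and $x_{\le j}$ its prefix of length $j$. We use Hoeffding's inequality: the mean of $R$ independent copies of a random bit is more than $\eta$ away from its expectation with probability at most $2e^{-2R\eta^2}$. The two assumptions of Theorem~\ref{thm:strong} are as follows.

\begin{definition}[\cite{BGI12}]
An {\em indistinguishability obfuscator} is an efficient algorithm $\Ob$ that maps each circuit to a circuit computing the same function, with the following property. If $C$ and $C'$ have the same size and compute the same function, then distinguishers of size polynomial in $|C|$ tell $\Ob(C)$ from $\Ob(C')$ with advantage negligible in $|C|$.
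\end{definition}

The definition in~\cite{MMS21} is for programs of equal length and running time, of which circuits of equal size are a special case. Here, as in the proof there, the distinguisher may hold side information such as the training set.

\begin{definition}[\cite{Lys02}]
A {\em unique signature scheme} has an efficient key generator $G$ and deterministic polynomial-time algorithms $\Sign$ and $\Ver$. For $(SK,PK)\sim G(1^\lambda)$ and $\mu\in\{0,1\}^\lambda$, the signature $\Sign_{SK}(\mu)$ has length $\ell=\ell(\lambda)$, and the following hold.
\begin{enumerate}
\item $\Ver(PK,\mu,y)=1$ if and only if $y=\Sign_{SK}(\mu)$.
\item An efficient algorithm with $PK$ and a signing oracle outputs an unqueried message together with its signature only with probability negligible in $\lambda$.
\end{enumerate}
\end{definition}

\subsection{Our construction}

Let $k=\lfloor n^{1/r}\rfloor$ for a constant integer $r$. The generator $D$ draws $(SK,PK)\sim G(1^{k+1})$. We identify a string $u$ of length at most $k$ with the message $u10^{k-|u|}$, so that distinct strings are distinct messages, and write $\sigma(u)$ for its signature. For $x\in\{0,1\}^k$ let
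\[
X(x)=\bigl(PK,\ x,\ \sigma(x_{\le1}),\ \sigma(x_{\le2}),\ \dots,\ \sigma(x_{\le k})\bigr).
\]
This tuple has length polynomial in $k$. We fix $r$ so that it fits in $n$ bits for large $n$, and pad it to that length. Then $D$ outputs $S=\{X(x):x\in\{0,1\}^k\}$ and $f\equiv1$. The sampler holds the keys and evaluates $X$ at a uniform $x$. As in~\cite{MMS21}, anyone holding a sample can test membership in $S$, while producing a new element requires a forgery.

For a string $u$, a bit $b$ and an index $j\le\ell$, define two circuits on inputs $y\in\{0,1\}^\ell$:
\[
C_{u,b}(y)=\Ver(PK,u,y)\wedge b,
\qquad
E_{u,j}(y)=\Ver(PK,u,y)\wedge y_j .
\]
We pad them all to a common polynomial size, at least $n$. They can be written down without $SK$. Since only $y=\sigma(u)$ passes verification,
\begin{equation}\label{eq:equiv}
E_{u,j}\ \text{ and }\ C_{u,\sigma(u)_j}\ \text{ compute the same function.}
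\end{equation}
We call $\Ob(C_{u,b})$ a {\em lock holding $b$}. The circuits $E_{u,j}$ are used only in the analysis.

\begin{algorithm}[H]
\caption{The learner $L$ for strong spoofing}\label{alg:strong}
{\bf Input:} Samples $X(x^{(1)}),\dots,X(x^{(m)})$, all labeled $1$.
\begin{enumerate}
\item Set $d=\lceil\log_2m\rceil+1$ and $N=2^{d-1}$.
\item Let $u_1,\dots,u_N$ be the first $N$ strings in $\{0,1\}^d$ that are prefixes of no $x^{(t)}$.
\item Draw a uniform bit $v$, and independently draw $K_i\sim\Ob(C_{u_i,v})$ for $1\le i\le N$.
\item Output the program $\widehat f$ that stores the pairs $(u_i,K_i)$ and acts as follows. On input $(PK,x,\sigma_1,\dots,\sigma_k)$ it returns $K_i(\sigma_d)$ if $x_{\le d}=u_i$ for some $i$, and returns $1$ otherwise.
\end{enumerate}
\end{algorithm}

Since $m$ is polynomially bounded, $d\le k$ for large $n$. The samples use at most $m\le N$ of the $2N$ strings of length $d$, so step 2 is always possible. Since $N<2m$, both $L$ and $\widehat f$ are efficient.

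\subsection{Proof of Theorem~\ref{thm:strong}}

\begin{proof}
Exactly half of the strings $x$ begin with some $u_i$, and for these $\widehat f(X(x))=v$. For the rest, which include every $x^{(t)}$, we have $\widehat f(X(x))=1$. This gives conditions 1--3, and shows that the tester's task is to guess $v$.

Suppose that an efficient tester $A$ guesses $v$ with probability at least $1/2+n^{-\gamma}$ for infinitely many $n$. We may take the constant $\gamma$ to be an integer with $m\le n^\gamma$ for large $n$. Consider a large $n$ at which $A$ has this advantage, and put $\delta=n^{-\gamma}/N$.

For fixed keys and samples and $0\le i\le N$, let $p_i$ be the probability that $A$ outputs $1$ when the first $i$ locks in the model hold $1$ and the others hold $0$. The success probability of $A$ is $1/2+\mathbb E[p_N-p_0]/2$. So for uniform $i\in\{1,\dots,N\}$ we have $\mathbb E[p_i-p_{i-1}]\ge2\delta$. This difference is at most $1$, and hence, with probability at least $\delta$ over the keys, the samples and $i$,
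\begin{equation}\label{eq:gap}
p_i-p_{i-1}\ge\delta .
\end{equation}
For $j\le\ell$, define $q_j$ in the same way as $p_i$, but with $\Ob(E_{u_i,j})$ in place of the $i$th lock. With the keys, the samples and $i$ fixed, completing a given lock to a model and running $A$ is a distinguisher of polynomial size. By~\eqref{eq:equiv} and the security of $\Ob$,
\begin{equation}\label{eq:close}
|q_j-p_i|\le\delta/10\ \text{ if }\sigma(u_i)_j=1,
\qquad
|q_j-p_{i-1}|\le\delta/10\ \text{ if }\sigma(u_i)_j=0 .
\end{equation}

We can now forge a signature. Given $PK$, use the signing oracle to generate $m$ samples, compute $u_1,\dots,u_N$, and pick $i$ uniformly. Estimate each of $p_{i-1},p_i,q_1,\dots,q_\ell$ from $\lceil n/\delta^2\rceil$ runs of $A$ with fresh obfuscations. This needs no further signatures. Set $y_j=1$ if the estimate of $q_j$ is closer to that of $p_i$ than to that of $p_{i-1}$, and $y_j=0$ otherwise. Output $(u_i,y)$.

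For any keys, samples and $i$, all the estimates are within $\delta/10$ of the truth except with probability $2(\ell+2)e^{-n/50}=o(1)$. If they are, and~\eqref{eq:gap} holds, then by~\eqref{eq:close} the estimate of $q_j$ is within $3\delta/10$ of the right one of the two estimates and at least $7\delta/10$ from the wrong one. So $y=\sigma(u_i)$ with probability at least $\delta/2$. The oracle was queried only on prefixes of the $x^{(t)}$, and $u_i$ is not one of them.

Finally, given $k$, the forger can guess $n<(k+1)^r$ and $m\le n^\gamma$ at a polynomial loss in success probability. It is efficient and succeeds with probability $k^{-O(1)}$ for infinitely many $k$, which contradicts the security of the signature scheme.
\end{proof}

\subsection{Removing obfuscation}

A lock is just a ciphertext. If we do not ask for a public membership test for $S$, then ordinary ciphertexts will do, because the samples can deliver the public keys that the learner needs.

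By {\em public-key encryption} we mean a scheme for encrypting a bit in which decryption is always correct, and polynomial-size circuits that see the public key distinguish encryptions of $0$ and $1$ with negligible advantage. Such a scheme yields a one-way function~\cite{IL89}. It therefore yields pseudorandom functions with any polynomial input and output lengths~\cite{HILL99,GGM86}. These are efficiently computable keyed functions that polynomial-size oracle circuits distinguish from random functions with negligible advantage.

\begin{proposition}\label{prop:pke}
If public-key encryption exists, then the conclusion of Theorem~\ref{thm:strong} holds.
\end{proposition}

\begin{proof}
The generator draws a pseudorandom function. For each nonempty string $w$ of length at most $k$, its value at $w10^{k-|w|}$ supplies the coins for a key pair $(pk_w,sk_w)$. Both primitives have security parameter $k$. Let $\overline w$ be $w$ with its last bit flipped. Now let $X(x)$ consist of $x$ and the keys $sk_w$ and $pk_{\overline w}$ for all nonempty prefixes $w$ of $x$. Choose $r$, $S$ and $f$ as before.

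The learner picks $u_1,\dots,u_N$ and $v$ as in Algorithm~\ref{alg:strong}. Let $w_i$ be the shortest prefix of $u_i$ that is a prefix of no $x^{(t)}$. By minimality, $\overline{w_i}$ is a prefix of some $x^{(t)}$, so that sample contains $pk_{w_i}$. The learner encrypts $v$ under $pk_{w_i}$. If $x$ begins with $u_i$, the model decrypts the $i$th ciphertext with the key $sk_{w_i}$ found in $X(x)$. If $x$ begins with no $u_i$, it returns $1$. Conditions 1--3 hold as before.

Replacing the pseudorandom function by a random one changes the probability that an efficient tester guesses $v$ negligibly. After this change, fix the $x^{(t)}$. The samples involve at most $2mk$ independent key pairs, and contain no $sk_{w_i}$. So the tester's input can be generated efficiently from $pk_{w_i}$ and the $i$th ciphertext, whichever bits the other ciphertexts hold. Switching the $N$ plaintexts from $0$ to $1$, one at a time, therefore changes the tester's acceptance probability negligibly.
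\end{proof}

\section{Unconditional spoofing}

\subsection{Our construction}

Let $m=\lceil n^c\rceil$ and $k=\lfloor n/3\rfloor$, with $n$ large enough that $m\le2^{k-1}$. Let $\F$ be the field with $2^k$ elements. An irreducible polynomial of degree $k$ over $\F_2$ can be found deterministically in time polynomial in $k$~\cite{Sho90}, so all our algorithms share a representation of $\F$ by $k$-bit strings. We order these strings as integers.

The generator $D$ draws a uniform polynomial $P\in\F[Y]$ of degree at most $m$. It outputs $f\equiv1$ and
\[
S=\{(a,P(a)):a\in\F\},
\]
with each pair padded to $n$ bits. Let $z(P)$ be the first bit of the coefficient of $Y^m$ in $P$.

\begin{algorithm}[H]
\caption{The learner $L$ for weak spoofing}\label{alg:weak}
{\bf Input:} Samples $(a_1,y_1),\dots,(a_m,y_m)$, all labeled $1$.
\begin{enumerate}
\item If two of the $a_t$ are equal, output the constant $1$.
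\item Otherwise, let $U$ denote the set of the $2^{k-1}$ smallest elements of $\F\setminus\{a_1,\dots,a_m\}$. Output the program $\widehat f$ that stores the samples and acts as follows on input $(a,y)$.
\begin{enumerate}
\item If $a\notin U$, return $1$.
\item If $a\in U$, interpolate the polynomial $Q$ of degree at most $m$ through $(a,y)$ and the $m$ samples, and return $z(Q)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The set $U$ is never written down: $a\in U$ exactly when $a$ is none of the $a_t$ and $a-|\{t:a_t<a\}|<2^{k-1}$ as integers. So $D$, $L$ and $\widehat f$ are efficient. The model has $O(mn)$ bits, and its running time does not depend on $c'$.

\subsection{Proof of Theorem~\ref{thm:weak}}

\begin{proof}
No $a_t$ lies in $U$, so condition 1 always holds. The $a_t$ are independent of $P$, and are distinct except with probability $m^22^{-k}$, which is negligible. Fix any distinct values for them.

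On an input $(a,P(a))$ with $a\in U$, the model interpolates through $m+1$ distinct points on the graph of $P$, so $Q=P$. Thus $\widehat f$ equals $z(P)$ on half of $S$ and $1$ on the other half. Its accuracy is $1$ if $z(P)=1$, and $1/2$ if $z(P)=0$.

For each value of the coefficient of $Y^m$, and each $(y_1,\dots,y_m)\in\F^m$, exactly one choice of the other $m$ coefficients gives $P(a_t)=y_t$ for all $t$. So the values $P(a_t)$ are uniform and independent of the uniform bit $z(P)$. The code of $\widehat f$ is a function of the samples, and hence the tester's whole input is independent of $z(P)$. Each case therefore has probability $1/2\pm m^22^{-k}$, and every tester succeeds with probability at most $1/2+m^22^{-k}$.
\end{proof}

\begin{remark}
This proof uses two freedoms that Theorem~\ref{thm:weak} allows. First, $D$ depends on the sample size. This is why the tester's time is irrelevant: even if $\mathbf P=\mathbf{PSPACE}$, it is one sample short. Second, the hidden information lies in the set $S$, which the tester cannot recognize. In the unconditional constructions of~\cite{MMS21} the tester can know $S$, and it is the labels that are hard to compute. That feature is not part of the theorem, and we do not reprove it.
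\end{remark}

\subsection{Letting the learner decide}

In the proof above, chance decides whether the model generalizes. A malicious learner would like to decide for itself. For this it needs to know $z(P)$, so we make $z(P)$ a bit that is moderately hard to compute.

The next lemma is a form of the heuristic time hierarchy theorem of Fortnow and Santhanam~\cite{FS04}, as improved by Pervyshev~\cite{Per07}. We include a proof for completeness. It combines delayed diagonalization~\cite{Zak83} with a random threshold, following~\cite{Per07} and Itsykson, Knop and Sokolov~\cite{IKS15}. At length $n$, let $\theta$ be a uniform $k$-bit integer, where $k=\lfloor n/3\rfloor$, and put $\tau(\theta)=0.45+0.1\cdot\theta/2^k$.

\begin{lemma}\label{lem:bit}
For every integer $g\ge1$ there is an efficient algorithm $H(1^n,\theta)$ with values in $\{0,1\}$ such that the following hold.
\begin{enumerate}
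\item Two independent runs of $H$ on the same random $\theta$ agree with probability $1-O(1/n)$.
\item For every randomized $O(n^g)$-time algorithm $B$, there are infinitely many $n$ with
\[\Pr[B(1^n,\theta)=H(1^n,\theta)]\le0.6 .\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_1,B_2,\dots$ be a standard list of the randomized algorithms in which each appears infinitely often. At length $n$ we stop each one after $n^{g+1}$ steps, and read any result other than $1$ as $0$. Split the lengths into intervals $[s_i,t_i]$, where $s_1=100$, $t_i=2^{s_i^{g+2}}$ and $s_{i+1}=t_i+1$. For $n\in[s_i,t_i]$ let $\pi_n=\Pr[B_i(1^n,\theta)=1]$. Let $b_i=1$ if $\pi_{s_i}<1/2$, and $b_i=0$ otherwise. Thus at length $s_i$, the algorithm $B_i$ outputs $b_i$ with probability at most $1/2$.

The algorithm $H$ outputs $0$ for $n<100$. Otherwise it finds the interval containing $n$.
\begin{itemize}
\item If $n=t_i$, it outputs $b_i$. It computes $\pi_{s_i}$ exactly by trying all inputs and coins, of which there are at most $2^{s_i+s_i^{g+1}}\le n$.
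\item If $s_i\le n<t_i$, it estimates $\pi_{n+1}$ from $n^3$ runs of $B_i$ on fresh random inputs, and outputs $1$ exactly when the estimate exceeds $\tau(\theta)$.
\end{itemize}
This takes polynomial time. The estimate is within $1/n$ of $\pi_{n+1}$ except with probability $2e^{-2n}$. Two runs with such estimates agree unless $|\tau(\theta)-\pi_{n+1}|\le1/n$, which has probability $O(1/n)$. This proves the first claim.

If the second claim fails, then some $B_i$ agrees with $H$ with probability above $0.6$ at every length in $[s_i,t_i]$. We show by downward induction that at each of these lengths $B_i$ outputs $b_i$ with probability above $0.59$. This holds at $t_i$, where $H$ always outputs $b_i$. Suppose it holds at $n+1$. Then $\pi_{n+1}>0.59$ if $b_i=1$, and $\pi_{n+1}<0.41$ if $b_i=0$. Since $\tau(\theta)\in[0.45,0.55]$ and $n\ge100$, at length $n$ the algorithm $H$ outputs $b_i$ with probability at least $0.99$. So $B_i$ does so with probability above $0.6-0.01$. At $n=s_i$ this contradicts the choice of $b_i$.
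\end{proof}

\begin{proposition}\label{prop:steer}
Theorem~\ref{thm:weak} holds with a learner that draws a uniform bit $v$ and, with probability $1-o(1)$, attains accuracy $1$ if $v=1$ and accuracy $1/2$ if $v=0$. The size and running time of its model do not depend on $c'$.
\end{proposition}

\begin{proof}
Take $H$ from Lemma~\ref{lem:bit}, for a $g$ fixed below. The generator draws $\theta$, computes $z=H(1^n,\theta)$, and draws $P$ uniformly subject to $z(P)=z$. It writes $\theta$ into the padding of every element of $S$. The learner reads $\theta$, runs $H(1^n,\theta)$ to get a bit $z'$, and sets $w=v\oplus z'$. It then follows Algorithm~\ref{alg:weak}, except that the model stores $w$ and returns $z(Q)\oplus w$ in step 2(b).

Condition 1 holds as before. Condition on the $a_t$ being distinct. The hidden bit is now $z\oplus w$, which equals $v$ with probability $1-O(1/n)$. This gives conditions 2 and 3 and the claim about $v$. Since $v$ is uniform, $w$ is uniform and independent of $\theta$, $z$ and the samples. As in the proof of Theorem~\ref{thm:weak}, the values $P(a_t)$ are uniform and independent of $\theta$, $z$ and the $a_t$.

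Given an $O(n^{c'})$-time tester $A$, define $B(1^n,\theta)$ as follows. Draw distinct uniform $a_t$, uniform $y_t$ and a uniform $w$. Write down the corresponding samples and model, run $A$, and output its guess of the hidden bit XORed with $w$. The pair consisting of $z$ and the input to $A$ has the same distribution as in the conditioned experiment. So $\Pr[B(1^n,\theta)=H(1^n,\theta)]$ is within $o(1)$ of the success probability of $A$. Since $B$ never runs $H$, it takes time $O(n^g)$ for an integer $g$ that depends only on $c$ and $c'$. With this $g$, Lemma~\ref{lem:bit} shows that $A$ succeeds with probability at most $0.6+o(1)<2/3$ for infinitely many $n$.
\end{proof}

\end{document}
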